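# On the Lifted Landscape of Tensor Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ge and Ma showed that the standard objective for a random fourth-order tensor of rank $n\ll d^2$ has no spurious local maxima above a level slightly higher than its mean. Their guarantee needs a starting point above that level. It also stops far below the rank at which the components cease to be identifiable.

In this paper we lift the objective to traceless symmetric tensors of order $\ell$ and add one quartic term. We prove that the resulting function has no spurious local maxima anywhere on its domain, for random tensors of every order $k\ge3$ and of rank up to $d^{k/2}\ell^{k/2-1}/\log^2 d$. Every local maximum reveals a component, and every component is revealed by a local maximum. A constant $\ell$ suffices for rank $d^{k/2-\epsilon}$, and growing $\ell$ reaches the identifiability limit $d^{k-1}$ up to logarithmic factors. As a consequence, local search recovers all components in time $(d/\ell)^{O(\ell)}$ once $\ell$ is at least logarithmic. Such a tradeoff between time and rank was previously known only for orders three and four with $\pm1$ components, through sum-of-squares.

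The proof combines an operator version of the restricted isometry property with a tunneling estimate showing that superpositions of components are saddle points.

## 1 Introduction

Tensor decomposition is a basic primitive for learning latent variable models. It is also a standard test of the idea that non-convex problems are easy on typical data because all their local optima are good. We study the random model
$$T=\sum_{i=1}^n w_i\,a_i^{\otimes k},$$
where $k\ge 3$ is fixed, the components $a_i$ are independent and uniform on the unit sphere of $\mathbb R^d$, and the weights are fixed numbers with $|w_i-1|\le d^{-1/3}$. Gaussian components reduce to this model by rescaling and conditioning on their norms. Given $T$, we want to find the $a_i$'s.

Three ranks matter. The problem becomes overcomplete at $n=d$. Polynomial-time algorithms reach roughly $d^{k/2}$ [GM15, MSS16, HSS19, DdL+22], and low-degree lower bounds suggest that they cannot go much further [Wei23]. The components remain identifiable up to order $d^{k-1}$ [COV17]. Between the last two ranks, Jha, Mazzali and Xu [JMX26] recently obtained subexponential algorithms for $k=3,4$.

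Much less is known about optimization landscapes. For $k=4$ and $d^{1+\epsilon}<n<d^{2-\epsilon}$, Ge and Ma [GM17] analyzed $f(x)=\langle T,x^{\otimes k}\rangle$ on the sphere. They proved that every local maximum whose value exceeds the mean by a constant factor is close to a component. Kileel, Klock and Pereira [KKP21] proved a similar superlevel-set theorem for a preconditioned objective. The published results we know that cover the whole domain need $n=O(d)$ [GHJY15, QZL+20, KKP21].

We ask how far a landscape without spurious local maxima can reach if we allow more variables.

**Main results.** Let $V$ be the space of symmetric tensors in $(\mathbb R^d)^{\otimes\ell}$ that are *traceless*, meaning that contracting any two indices gives zero. For $Y\in V$, let $Y_{(1)}$ be its $d\times d^{\ell-1}$ flattening and put $\rho(Y)=Y_{(1)}Y_{(1)}^\top$. If $\|Y\|=1$, then $\rho(Y)$ is positive semidefinite with trace one.

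Let $h=\lfloor k/2\rfloor$. We form a $d^s\times d^s$ matrix $M$ from $T$.

- If $k$ is even, then $s=h$ and $M$ is the square flattening of $T$.
- If $k$ is odd, then $s=2h$ and $M=\sum_{\alpha=1}^dT_\alpha\otimes T_\alpha$, where $T_\alpha$ is the square flattening of the $\alpha$-th slice of $T$.

Our objective is the quartic polynomial
$$F(Y)=\langle Y,(M\otimes \mathrm{Id})Y\rangle+\gamma\|\rho(Y)\|_F^2,\qquad Y\in V,\quad \|Y\|=1. \tag{1.1}$$
For even $k$, substituting $x^{\otimes\ell}$ into this formula gives $f(x)+\gamma$. Restricting to traceless tensors makes the mean of $T$ contribute only a constant.

**Theorem 1.1.** *Fix $k\ge3$ and $\epsilon\in(0,1/4)$. There are constants $C,c>0$ with the following property. Let $\ell$ be even, and suppose that one of the following holds:*

- **(A)** *$\ell\ge C$ is independent of $d$, $\ n\le d^{k/2-\epsilon}$, and $\gamma=d^{-\epsilon/3}$.*
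- **(B)** *$C\log d\le\ell\le d/\log^{12}d$, $\ n\le d^{k/2}\ell^{k/2-1}/\log^2d$, and $\gamma=c$.*

*Then, with probability $1-o(1)$:*

1. *Every local maximum $Y$ of $F$ satisfies $F(Y)\ge\max F-4\gamma$ and*
$$a_i^\top\rho(Y)a_i\ge1-\epsilon\quad\text{for some } i.$$
*So does every point with $\|\operatorname{grad}F\|\le d^{-3k}$ and $\operatorname{Hess}F\preceq d^{-3k}$.*
2. *Every index $i$ arises in this way from some local maximum.*

*Both statements hold simultaneously for all symmetric perturbations of $M$ of spectral norm at most $\gamma/1000$.*

Thus the top eigenvector of $\rho(Y)$ is close to a component, wherever the search starts. Regime (A) uses polynomially many variables and, for $k=4$, contains the whole range of [GM17]. Regime (B) continues to rank $d^{k-1}/\log^{O(k)}d$. For even $k$, it also tolerates adversarial noise in $T$ whose flattening has constant spectral norm.

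At $\gamma=0$, (1.1) is an eigenvalue problem whose near-optimal solutions include superpositions of many components. The quartic term removes these superpositions and gives each component a local maximum of its own.

**Corollary 1.2.** *In regime (B), with probability $1-o(1)$, a sequence of $n$ local searches from arbitrary starting points returns unit vectors $v_1,\dots,v_n$ with $\langle v_i,a_i\rangle^2\ge1-\epsilon$ for all $i$, after relabeling. Each search takes $\mathrm{poly}(d)$ iterations, and the total time is $(d/\ell)^{O(\ell)}$.*

For $d^{k/2}\le n\le d^{k-1}/\log^{O(k)}d$, the running time is $\exp\big(\widetilde O((n/d^{k/2})^{2/(k-2)})\big)$. We count arithmetic operations and treat eigendecomposition as a polynomial-time primitive.

The closest earlier work is [JMX26]. It obtains this tradeoff, with polylogarithmic losses in both the rank and the exponent, for $k\in\{3,4\}$ and uniform $\pm1$ components. It uses the sum-of-squares hierarchy and achieves accuracy $1-o(1)$. General order and Gaussian components are left open there, and Corollary 1.2 covers both. Our theorem concerns the lifted objective and does not decide whether $f$ itself has spurious local maxima.

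**Our techniques.** Lifts to high-order symmetric tensors, and the related Kikuchi matrices, were used for tensor PCA in [Has20, WEM19]. Squaring the slices for odd order follows [GM15]. In matrix sensing, tensor lifts are known to turn certain spurious minima into saddles [MMLS23].

We attach to each component an *occupation number*, an operator that roughly counts how many of the $\ell$ slots point along it. Since $V$ is an irreducible representation of the orthogonal group, every function of this operator has a scalar expectation. The Ahlswede–Winter argument [AW02] then shows, with the sharp constant, that the large occupation numbers add up to at most about $\ell$. This takes the place of the sharp trace-moment bounds of [JMX26].

It follows that partial occupation of a component lowers the objective, so stationary points have negligible mass there. A superposition of components is therefore almost exactly flat for the quadratic term, and the quartic term makes it a saddle. The same mechanism causes symmetry breaking in nonlinear Schrödinger equations [Dav79].

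**Organization.** Section 2 introduces occupation numbers. Section 3 reduces Theorem 1.1 to three statements. Section 4 rules out spurious local maxima, Section 5 finds the local maxima near the components, and Section 6 proves the random matrix estimates.

## 2 Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and for the spectral norm of an operator. A scalar in an operator inequality means that multiple of the identity. We put $P_a=aa^\top$ and $(m)_r=m(m-1)\cdots(m-r+1)$. Throughout, $d$ is sufficiently large. The notation $O(\cdot)$ in proofs hides absolute constants, while $\lesssim$ hides constants depending on $k$ and $\epsilon$.

For a symmetric $d^r\times d^r$ matrix $B$, its *lift* $\widehat B$ is the operator on $V$ defined by $\langle Y,\widehat BY'\rangle=\langle Y,(B\otimes\mathrm{Id})Y'\rangle$. Lifting preserves the semidefinite order and does not increase the norm. For $r=1$ we have $\langle Y,\widehat BY\rangle=\operatorname{tr}(B\rho(Y))$.

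### 2.1 Gradient and Hessian on the sphere

To recover all the components we will subtract a penalty, so let $F_W(Y)=F(Y)-\langle Y,WY\rangle$. We call $Y$ *$\zeta$-stationary* if $\|\operatorname{grad}F_W(Y)\|\le\zeta$ and $\operatorname{Hess}F_W(Y)\preceq\zeta$.

**Claim 2.1.** *Let $H=\widehat M-\mu$ for any scalar $\mu$. For unit $Y$, put $A=H+2\gamma\widehat{\rho(Y)}$ and $\lambda=\langle Y,(A-W)Y\rangle$. Then $\operatorname{grad}F_W(Y)=2(A-W-\lambda)Y$, and for $U\perp Y$,*
$$\tfrac12\operatorname{Hess}F_W(Y)[U,U]=\langle U,(A-W-\lambda)U\rangle+\gamma\|\dot\rho\|_F^2,$$
*where $\dot\rho=Y_{(1)}U_{(1)}^\top+U_{(1)}Y_{(1)}^\top$.*

*Proof.* For every unit $Y'$, expanding the square gives
$$F_W(Y')-F_W(Y)=\langle Y',(A-W-\lambda)Y'\rangle+\gamma\|\rho(Y')-\rho(Y)\|_F^2 .$$
Differentiate along a great circle. ∎

### 2.2 Occupation numbers

We identify $Y$ with the polynomial $\langle Y,x^{\otimes\ell}\rangle$. Then $V$ is the space of homogeneous harmonic polynomials of degree $\ell$. We use the following standard facts [DX13, Chapter 1].

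The space $V$ is irreducible under the orthogonal group, and $D:=\dim V\le\binom{d+\ell-1}{\ell}\le(6d/\ell)^\ell$. Given a unit vector $a$, write $x=x_1a+x'$ with $x'\perp a$. There is an orthogonal decomposition $V=\bigoplus_{m=0}^\ell V_m(a)$, where $V_m(a)$ consists of the polynomials
$$p(x')\sum_{j\ge0}c_j\,x_1^{m-2j}\|x'\|^{2j}. \tag{2.1}$$
Here $p$ is harmonic of degree $\ell-m$ on $a^\perp$, $c_0=1$, and harmonicity determines the other $c_j$.

The *occupation number* $N_a$ is the operator equal to $m$ on $V_m(a)$. Let $\nu(m)=\dim V_m(a)/D$. By irreducibility, for uniform $a$ and any function $g$,
$$\mathbb E\,g(N_a)=(\mathbb E_\nu\, g)\cdot\mathrm{Id}. \tag{2.2}$$

The next lemma is proved in Appendix A.

**Lemma 2.2.** *Let $3\le\ell\le d/2$ and $r\le \ell$.*

1. *$\nu(m\ge t)\le(\ell/d)^t$ for every integer $t\ge0$.*
2. *The lift of a $d^r\times d^r$ matrix changes $N_a$ by at most $2r$.*
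3. *The lift of $P_a^{\otimes r}$ equals $q_r(N_a)$, for a function $q_r\ge0$ with*
$$\frac{(m)_r}{(\ell)_r}-\frac{2r\ell}{d}\le q_r(m)\le\frac{(m)_r}{(\ell)_r}\le\Big(\frac m\ell\Big)^r .$$
4. *Every unit vector in $V_m(a)$ is within $\ell/\sqrt d$ of a polynomial that is homogeneous of degree $m$ in $x_1$.*

In particular $q_r(m)=0$ for $m<r$. So for $r\le k$,
$$\mathbb E_\nu\, q_r^2\le\sum_{m\ge r}(m/\ell)^{2r}(\ell/d)^m\lesssim(\ell d)^{-r}. \tag{2.3}$$

## 3 Proof Overview

Let $\tau\le\epsilon/6$ be a sufficiently small constant, and set
$$c=\tau^2,\quad\beta=\frac{\tau^2}{100},\quad\zeta=d^{-3k},\quad\Lambda=\log\frac d\ell,\quad K_0=\Big\lceil\frac{k\log d}{\Lambda}\Big\rceil,\quad K=\Big\lceil\frac{4K_0}{\beta}\Big\rceil .$$
The constant $C$ is chosen last. In both regimes we have $1/d\le\gamma\le\tau^2$, $\ n\le d^{k-1}$, $\ K\Lambda\lesssim\log d$ and $K\le\tau\ell$.

Write $N_i=N_{a_i}$ and $X_i=N_i/\ell$, and define the projections
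$$\chi_i=\mathbf 1(N_i\ge K),\qquad\Pi_i=\mathbf 1(X_i\ge1-2\tau),\qquad\Pi_i'=\mathbf 1(X_i\ge1-3\tau).$$
Let $Z_i$ be a unit vector spanning $V_\ell(a_i)$. It is the traceless counterpart of $a_i^{\otimes\ell}$.

**Large and small occupations.** In [GM17], the components are split according to their correlation with the current point. We split according to the occupation number. The small occupations contribute a constant plus a small error, and the large ones share a budget of about $\ell$ slots.

**Theorem 3.1.** *In the setting of Theorem 1.1, with probability $1-o(1)$ we have $\max_{i\ne j}|\langle a_i,a_j\rangle|=o(1)$, and there is a scalar $\mu$ such that $H=\widehat M-\mu$ satisfies the following for every allowed perturbation of $M$.*

- **(S1)** $\|H-\sum_iq_s(N_i)\chi_i\|\le\beta$.
- **(S2)** $\sum_iX_i\chi_i\preceq1+\beta$.
- **(S3)** *$\|\mathbf 1(N_i\ge t)\,H\,\mathbf 1(N_i<t)\|\le\eta$ for all $i,t$, where $\eta=\gamma$ in (A) and $\eta=2$ in (B).*
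- **(S4)** *$H\preceq1+\gamma/10$, and $\langle Z_i,HZ_i\rangle\ge1-\gamma/10$ for all $i$.*

The rest of the argument is deterministic and assumes these conclusions. Since $s\ge2$, (S1) and (S2) give
$$H\preceq\beta+\sum_jX_j^2\chi_j\preceq1+2\beta-\sum_jX_j(1-X_j)\chi_j. \tag{3.1}$$
The last sum is the cost of occupying a component only partially.

**Global analysis.** Let $\mathcal F\subsetneq[n]$ be the set of components already found. We say that $W\succeq0$ *excludes* $\mathcal F$ if
$$\|W\Pi_i'\|\le\zeta\ \text{ for all } i\notin\mathcal F,\qquad\sum_{j\in\mathcal F}\Pi_j\preceq2W+\zeta. \tag{3.2}$$
In particular, $W=0$ excludes the empty set.

**Theorem 3.2.** *Suppose $W$ excludes $\mathcal F$ and $Y$ is $\zeta$-stationary for $F_W$. Then $\langle Y,HY\rangle\ge1-3\gamma$, and some $i\notin\mathcal F$ has $\|\Pi_iY\|^2\ge1/(2n)$. Every such $i$ satisfies $a_i^\top\rho(Y)a_i\ge1-3\tau$.*

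**Local analysis.** Conversely, each component traps a local maximum.

**Theorem 3.3.** *For every $i$, the function $F$ has a local maximum $Y$ with $\|\Pi_iY\|^2>1/2$.*

*Proof of Theorem 1.1.* Apply Theorem 3.2 with $W=0$. It gives the correlation bound in part 1, and also $F(Y)\ge\mu+1-3\gamma+\gamma(1-3\tau)^2$. By (S4), $\max F\le\mu+1+1.1\gamma$, so $F(Y)\ge\max F-4\gamma$. For part 2, apply Theorem 3.2 to the local maximum from Theorem 3.3. ∎

## 4 Ruling Out Spurious Local Maxima

In this section we prove Theorem 3.2. Let $A$ and $\lambda$ be as in Claim 2.1.

**Lemma 4.1.** *We have $\lambda\ge1-\gamma$ and $\langle Y,(H-W)Y\rangle\ge1-3\gamma$. Moreover, $\sum_{i\notin\mathcal F}\|\Pi_iY\|^2\ge1/2$.*

*Proof.* Split any unit vector into its parts along $Y$ and orthogonal to $Y$. Claim 2.1 then shows that $A-W\preceq\lambda+2\zeta$. Testing on $Z_i$ with $i\notin\mathcal F$, and using (S4) and (3.2), gives $\lambda\ge1-\gamma/10-3\zeta\ge1-\gamma$. Hence
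$$\langle Y,(H-W)Y\rangle=\lambda-2\gamma\|\rho(Y)\|_F^2\ge1-3\gamma .$$

For $x\in[0,1]$ we have $x^2\le(1-2\tau)x+2\tau\mathbf 1(x\ge1-2\tau)$. Combining this with the first inequality of (3.1), (S2) and (3.2) gives
$$H-W\preceq1-2\tau+2\beta+\zeta+2\tau\sum_{i\notin\mathcal F}\Pi_i .$$
Evaluate both sides at $Y$ and use $\beta,\gamma\le\tau^2$. ∎

This proves the first two assertions of Theorem 3.2. Now fix any $i\notin\mathcal F$ with $p:=\|\Pi_iY\|^2\ge1/(2n)$. For $j\ge0$, define the windows and masses
$$I_j=\{m:|m-(1-2\tau)\ell|\le\tau\ell/2+2sj\},\qquad y_j=\|\mathbf 1(N_i\in I_j)Y\|^2 .$$
The next lemma is a discrete decay estimate in the spirit of Combes and Thomas [CT73].

**Lemma 4.2.** $y_0\le2\zeta$.

*Proof.* By stationarity and (3.2),
$$\|\Pi_i'(A-\lambda)Y\|\le2\zeta. \tag{4.1}$$
Let $J=\lfloor\tau\ell/(4s)\rfloor$. Fix $j\le J$ and put $E=\mathbf 1(N_i\in I_j)$. On the range of $E$ we have $1-3\tau\le X_i\le1-\tau$. So (3.1) and $\lambda\ge1-\gamma$ give
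$$E(\lambda-A)E\succeq\big(\tau(1-\tau)-2\beta-3\gamma\big)E\succeq\tfrac\tau2E .$$

By Lemma 2.2(2), the operator $EA(\mathrm{Id}-E)$ acts only on occupations in $I_{j+1}\setminus I_j$. By (S3), applied at the two ends of $I_j$, its norm is at most $2(\eta+2\gamma)$. Therefore
$$\begin{aligned}\tfrac\tau2y_j&\le\langle EY,(\lambda-A)Y\rangle+\langle EY,A(\mathrm{Id}-E)Y\rangle\\&\le\sqrt{y_j}\,\Big(2\zeta+2(\eta+2\gamma)\sqrt{y_{j+1}-y_j}\Big).\end{aligned}$$

Put $y_*=32\zeta^2/\tau^2$ and $\theta=32(\eta+2\gamma)^2/\tau^2$. Squaring gives $y_j\le y_*+\theta(y_{j+1}-y_j)$, which rearranges to $y_j-y_*\le\frac\theta{1+\theta}(y_{j+1}-y_*)$. Hence
$$y_0\le y_*+\Big(\frac\theta{1+\theta}\Big)^J .$$
In (A) we have $\theta\lesssim d^{-2\epsilon/3}$ and $\ell\ge C$. In (B) we have $\theta\lesssim1$ and $\ell\ge C\log d$. In both cases the last term is at most $\zeta$ when $C$ is large. ∎

*Proof of Theorem 3.2.* We test the Hessian in the direction $U=\Pi_iY-pY$, which is orthogonal to $Y$. Using stationarity and (3.2), and then (4.1),
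$$\begin{aligned}\langle U,(A-W-\lambda)U\rangle&=\langle\Pi_iY,(A-\lambda)\Pi_iY\rangle+O(\zeta)\\&=-\langle\Pi_iY,A(\mathrm{Id}-\Pi_i)Y\rangle+O(\zeta).\end{aligned}$$
By Lemma 2.2(2), the last inner product involves only occupations in $I_0$. It is therefore $O(y_0)=O(\zeta)$. Claim 2.1 now gives $\gamma\|\dot\rho\|_F^2=O(\zeta)$, so $\|\dot\rho\|_F\le d^{-k}$.

On the other hand, let $\pi_m=\|\mathbf 1(N_i=m)Y\|^2$. Then
$$a_i^\top\dot\rho\,a_i=2\langle U,q_1(N_i)Y\rangle=2\sum_{m\ge(1-2\tau)\ell>m'}\pi_m\pi_{m'}\big(q_1(m)-q_1(m')\big).$$
If neither $m$ nor $m'$ lies in $I_0$, then $q_1(m)-q_1(m')\ge\tau-2\ell/d\ge\tau/2$. The remaining pairs have total weight at most $y_0$. Thus
$$a_i^\top\dot\rho\,a_i\ge\tau p(1-p)-O(\zeta).$$

It follows that $p(1-p)\lesssim d^{-k}$. Since $p\ge1/(2n)\ge d^{1-k}/2$, we get $1-p\lesssim1/d$. Finally,
$$a_i^\top\rho(Y)a_i=\langle Y,q_1(N_i)Y\rangle\ge p\,(1-2\tau-2\ell/d)\ge1-3\tau.\qquad∎$$

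## 5 Local Maxima Near the Components

### 5.1 Proof of Theorem 3.3

Let $Y$ maximize $F$ over the compact set of unit vectors with $\|\Pi_iY\|^2\ge1/2$. This set contains $Z_i$, so (S4) gives
$$F(Y)-\mu\ge1-\gamma/10+\gamma q_1(\ell)^2\ge1+0.8\gamma. \tag{5.1}$$
It suffices to rule out $\|\Pi_iY\|^2=1/2$. Suppose equality holds. Put $Y_+=\Pi_iY$, $\ Y_-=Y-Y_+$ and $\rho_\pm=\rho(Y_\pm)$. Both matrices have trace $1/2$.

By (5.1) we have $\langle Y,HY\rangle\ge1-\gamma$. Then (3.1) gives $\langle Y,X_i(1-X_i)\chi_iY\rangle\le2\tau^2$. With $y_0$ as in Section 4, this implies
$$y_0=O(\tau),\qquad a_i^\top\rho_-a_i\le K/\ell+\tau\le2\tau .$$

For a symmetric $d\times d$ matrix $B$, Lemma 2.2(2) gives $2|\langle Y_+,\widehat BY_-\rangle|\le\|B\|\,y_0$. Hence $\|\rho(Y)-\rho_+-\rho_-\|_F=O(\tau)$. Also $a_i^\top\rho_+a_i\ge(1-3\tau)/2$, so $\|\rho_+-\frac12P_{a_i}\|_F=O(\sqrt\tau)$. Altogether,
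$$\|\rho(Y)\|_F^2\le\tfrac14+a_i^\top\rho_-a_i+\|\rho_-\|_F^2+O(\sqrt\tau)\le0.6 .$$
By (S4), $F(Y)-\mu\le1+0.7\gamma$. This contradicts (5.1). ∎

### 5.2 Recovering all components

**Lemma 5.1.** *Assume regime (B). Let $v_j$, $j\in\mathcal F$, be unit vectors with $\langle v_j,a_j\rangle^2\ge1-6\tau$. Put $W_j=\mathbf 1(\widehat{P_{v_j}}\ge1/2)$. Then $W=\sum_{j\in\mathcal F}W_j$ excludes $\mathcal F$.*

*Proof.* Fix $j\in\mathcal F$ and $i\in[n]$. Let $B=P_{v_j}$ if $i\ne j$, and $B=\mathrm{Id}-P_{v_j}$ if $i=j$. In both cases $B$ is a projection with $a_i^\top Ba_i\le7\tau$. Hence $B\preceq14\tau+2(\mathrm{Id}-P_{a_i})$. By Lemma 2.2(3), the compression of $\widehat B$ to $\{X_i\ge1-4\tau\}$ has norm at most $24\tau\le1/4$.

Let $r=\lfloor\tau\ell/2\rfloor$. Each application of $\widehat B$ lowers $N_i$ by at most $2$, so $\|\widehat B^{\,r}\Pi_i'\|\le4^{-r}$. Consequently
$$\|\mathbf 1(\widehat B\ge1/2)\,\Pi_i'\|\le2^{-r}\le d^{-4k}.$$
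For $i\ne j$, this says $\|W_j\Pi_i'\|\le d^{-4k}$. For $i=j$, it gives $\|(\mathrm{Id}-W_j)\Pi_j\|\le d^{-4k}$, and hence $\Pi_j\preceq2W_j+2d^{-8k}$. Summing over $j$ proves (3.2). ∎

*Proof of Corollary 1.2.* In each round, form $W$ from the vectors found so far, find a $\zeta$-stationary point $Y$ of $F_W$, and output the top eigenvector $v$ of $\rho(Y)$. By Theorem 3.2, some new index $i$ has $a_i^\top\rho(Y)a_i\ge1-3\tau$. The remaining eigenvalues of $\rho(Y)$ then sum to at most $3\tau$, so $\langle v,a_i\rangle^2\ge1-6\tau$. Lemma 5.1 continues the induction.

It remains to bound the time. The first three derivatives of $F_W$ along unit-speed great circles are bounded by some $\Gamma=O(n^2)$. At a point that is not $\zeta$-stationary, step a distance $\zeta/\Gamma$ along the gradient, or along a suitably signed top eigenvector of the Hessian. By Taylor's theorem, one of these steps increases $F_W$ by at least $\zeta^3/(3\Gamma^2)$. So $\mathrm{poly}(d)$ steps suffice. All computations take place in the space of degree-$\ell$ forms, whose dimension is at most $(6d/\ell)^\ell$. ∎

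## 6 Spectral Estimates

In this section we prove Theorem 3.1. The incoherence bound is standard. Let $L=\ell\Lambda$, so that $\log d\le L$ and $\log D\le\ell(\Lambda+2)\lesssim L$. Without the perturbation,
$$\widehat M=\sum_i\omega_i\,q_s(N_i)+\mathcal E. \tag{6.1}$$
For even $k$ we have $\omega_i=w_i$ and $\mathcal E=0$. For odd $k$ we have $\omega_i=w_i^2$, and $\mathcal E$ is the lift of
$$\sum_{i\ne j}w_iw_j\langle a_i,a_j\rangle\, P_{a_i}^{\otimes h}\otimes P_{a_j}^{\otimes h}.$$

### 6.1 The occupation budget

Apply the Golden–Thompson inequality to one summand at a time, as in [AW02], and use (2.2). For any function $g$, this gives
$$\mathbb E\operatorname{tr}\exp\Big(\sum_ig(N_i)\Big)\le D\,(\mathbb E_\nu\, e^g)^n. \tag{6.2}$$

**Lemma 6.1.** *For every $t\ge0$, with probability at least $1-2e^{-t}$,*
$$\sum_i(N_i-K_0)_+\preceq\ell+\frac{3\ell+t}{\Lambda-1}.$$

*Proof.* Take $g(m)=(\Lambda-1)(m-K_0)_+$. By Lemma 2.2(1),
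$$\mathbb E_\nu\, e^g\le1+\sum_{j\ge1}e^{(\Lambda-1)j-\Lambda(K_0+j)}\le1+d^{-k}.$$
So the right side of (6.2) is at most $2e^{\ell(\Lambda+2)}$. Apply Markov's inequality. ∎

With $t=\log d$, the bound is at most $\ell+2$ in (A) and $(1+o(1))\ell$ in (B). Both are at most $(1+\beta/4)\ell$. Since $m-K_0\ge(1-\beta/4)m$ for $m\ge K$, this proves (S2).

### 6.2 The cross term for odd order

**Proposition 6.2.** *Let $k$ be odd and $\kappa=n/(d^{k/2}\ell^{k/2-1})$. Then*
$$\mathbb E\|\mathcal E\|\lesssim\kappa\log d+(\ell/d)^{1/4}\log^{5/2}d .$$
*In both regimes the right side is $o(\gamma)$.*

Let $V'$ be the space of traceless symmetric tensors of order $\ell/2$. In this subsection, lifts and occupation numbers refer to $V'$. Let $Q(a)=q_h(N_a)$ and $Q_i=Q(a_i)$. We have $V\subset V'\otimes V'$, and elements of $V$ are invariant under permuting slots. So $\mathcal E$ is the compression to $V$ of
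$$\sum_{i\ne j}w_iw_j\langle a_i,a_j\rangle\,Q_i\otimes Q_j. \tag{6.3}$$

Split $Q(a)=S(a)+B(a)$, where $S(a)=Q(a)\mathbf 1(N_a<K)$. Both parts are positive semidefinite and even in $a$. Put $\sigma^2=(\ell d)^{-h}$. By (2.3), Lemma 2.2, and Lemma 6.1 (whose proof applies unchanged to $V'$),
$$\|\mathbb E\,Q^2\|\lesssim\sigma^2,\qquad\|S\|\le\frac{2K}\ell,\qquad\|\mathbb E\,B^2\|\le d^{-k}\le\frac{\sigma^2}d,\qquad\mathbb E\Big\|\sum_iB_i\Big\|^4\lesssim1. \tag{6.4}$$

We first compute the variances that we need.

**Lemma 6.3.** *Let $G_1,\dots,G_d$ be fixed symmetric operators on $V'$. Put $\|G\|^2=\|\sum_\alpha G_\alpha^2\|$ and $R(a)=\sum_\alpha a(\alpha)G_\alpha$. For uniform $a$ and any unit vector $\Psi$ in the appropriate space,*
$$\mathbb E\|(S\otimes R)\Psi\|^2\lesssim\frac{\sigma^2\|G\|^2}d,\qquad\mathbb E\|RS\Psi\|^2\lesssim\frac{\sigma^2\|G\|^2}d,\qquad\mathbb E\|SR\Psi\|^2\lesssim\frac{\sigma^2\|G\|^2}\ell .$$

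*Proof.* For the first two bounds, write $S=Q-B$. The vectors $(Q(a)\otimes\mathrm{Id})\Psi$ and $Q(a)\Psi$ are homogeneous polynomials of degree $2h$ in $a$, so Lemma B.4 handles $Q$. For $B$, use $\|R(a)\|\le\|G\|$ and (6.4).

For the third bound, note that $S^2\preceq Q^2$. The operator $Q(a)$ is the compression of the average of $P_a^{\otimes h}$ over all sets of $h$ slots. The square of a compression is at most the compression of the square. Two random sets of $h$ slots have a union of size $r$ with probability $\lesssim\ell^{r-2h}$. Let $\Phi=\sum_\alpha e_\alpha\otimes G_\alpha\Psi$, so that $\|\Phi\|\le\|G\|$. Then
$$\mathbb E\|SR\Psi\|^2\lesssim\sum_{r=h}^{2h}\ell^{r-2h}\,\mathbb E\|\Phi(a^{\otimes(r+1)},\cdot)\|^2,$$
where the first $r+1$ slots of $\Phi$ are contracted with $a$.

Every nonzero trace of $\Phi$ involves its first slot, and all these traces equal one tensor $\operatorname{tr}\Phi$. So Wick's formula gives
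$$\mathbb E\|\Phi(a^{\otimes(r+1)},\cdot)\|^2\lesssim d^{-r-1}\big(\|\Phi\|^2+\|\operatorname{tr}\Phi\|^2\big).$$
The adjoint of the trace map sends a unit symmetric tensor to the average of $\ell/2$ insertions of the identity matrix. These insertions have squared norm $d$ and pairwise inner products $1$. Hence $\|\operatorname{tr}\Phi\|^2\le(1+2d/\ell)\|\Phi\|^2$. The sum is therefore
$$\lesssim\|G\|^2\sum_{r=h}^{2h}\ell^{r-2h-1}d^{-r}\lesssim\sigma^2\|G\|^2/\ell.\qquad∎$$

*Proof of Proposition 6.2.* A sum over $i\ne j$ is four times the average, over all $I\subset[n]$, of the sum over $i\in I$ and $j\notin I$. So it suffices to bound the latter sums for each fixed $I$.

Let $u=1+n\sigma^2=1+\kappa\sqrt{d/\ell}$. Put $G_\alpha=\sum_{j\notin I}w_ja_j(\alpha)S_j$, define $R$ as in Lemma 6.3, and let
$$\xi^2=\mathbb E\Big\|\sum_{i,j\in[n]}w_iw_j\langle a_i,a_j\rangle S_iS_j\Big\| .$$
The terms $a_j(\alpha)S_j$ are centered, so Jensen's inequality gives $\mathbb E\|G\|^2\le\xi^2$. We will repeatedly use $LK/\ell=\Lambda K\lesssim\log d$.

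*Step 1: individual terms.* Condition on $(a_i)_{i\in I}$ and apply Lemma B.2 to the block-diagonal operator $\bigoplus_{i\in I}R(a_i)$. Its variance is $\lesssim u/d$, by the second bound of Lemma 6.3 with scalar $G_\alpha$. Since $\mathbb E\max_{i\ne j}\langle a_i,a_j\rangle^2\lesssim(\log d)/d$, we get
$$\varrho:=\Big(\mathbb E\max_{i\in I}\|R(a_i)\|^2\Big)^{1/2}\lesssim\sqrt{Lu/d}\,\log d .$$

*Step 2: a self-bounding inequality for $\xi$.* Condition on $(a_j)_{j\notin I}$. The terms $w_iS_iR(a_i)$, $i\in I$, are independent and centered. Lemmas B.2 and 6.3 give
$$\mathbb E\Big\|\sum_{i\in I}w_iS_iR(a_i)\Big\|\lesssim\xi\sqrt{Lu/\ell}+\varrho\log d .$$
For the diagonal, Lemma B.2 and (6.4) give $\mathbb E\|\sum_iw_i^2S_i^2\|\lesssim u+\log d$. Also $\varrho\log d\lesssim u$, because $L/d\le\log^{-11}d$. Thus $\xi^2\lesssim u\log d+\xi\sqrt{u\log d}$, and so $\xi^2\lesssim u\log d$.

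*Step 3: the four parts of (6.3).* The same conditioning and the first bound of Lemma 6.3 give
$$\mathbb E\Big\|\sum_{i\in I}w_iS_i\otimes R(a_i)\Big\|\lesssim\xi\sqrt{Lu/d}+\varrho\log d .$$
Since $B_i\succeq0$, we have
$$\Big\|\sum_{i\in I}w_iB_i\otimes R(a_i)\Big\|\le2\Big\|\sum_iB_i\Big\|\max_{i\in I}\|R(a_i)\| .$$
Its expectation is $\lesssim\varrho$ by (6.4). The part with $S_i\otimes B_j$ is bounded in the same way after exchanging $I$ and its complement. The part with $B_i\otimes B_j$ has norm at most $2\max_{i\ne j}|\langle a_i,a_j\rangle|\,\|\sum_iB_i\|^2$, whose expectation is $\lesssim\sqrt{(\log d)/d}$.

Adding the four parts,
$$\mathbb E\|\mathcal E\|\lesssim u\sqrt{\ell/d}\,\log d+\sqrt{u\ell/d}\,\log^{5/2}d .$$
Substituting $u$ and using $\kappa\le1$ completes the proof. ∎

### 6.3 Proof of Theorem 3.1

By Markov's inequality, $\|\mathcal E\|=o(\gamma)$ with probability $1-o(1)$. By (S2), replacing $\omega_i$ with $1$ in the terms $\omega_iq_s(N_i)\chi_i$ costs $O(d^{-1/3})=o(\gamma)$. The perturbation of $M$ costs at most $\gamma/1000\le\beta/10$. So (S1) follows if the operator
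$$\mathcal S=\sum_i\omega_i\,q_s(N_i)\mathbf 1(N_i<K)$$
is within $\beta/2$ of a scalar $\mu$.

**Regime (B).** Take $\mu=\mathbb E\,\mathcal S$, which is a scalar by (2.2). By Lemma B.1 and (2.3), with probability at least $1-1/d$,
$$\|\mathcal S-\mu\|\lesssim\sqrt{Ln(\ell d)^{-s}}+L(K/\ell)^2\lesssim\frac1{\sqrt{\log d}}+\frac{\log^2d}{\Lambda\ell},$$
where we used $s\ge k/2$. The last term is at most $2/C$ if $\ell\le\sqrt d$, and it is $o(1)$ otherwise. This proves (S1) for large $C$.

Now (S1) and (S2) give $\|H\|\le1+2\beta$ and $\langle Z_i,HZ_i\rangle\ge q_s(\ell)-\beta$. Since $\beta=\gamma/100$, both (S3) and (S4) follow.

**Regime (A).** Take $\mu=0$. Here $n\le d^{s-\epsilon}$, and $K$ is bounded independently of $\ell$. Apply (6.2) with $g(m)=\frac\epsilon2(\log d)\mathbf 1(m\ge s)$. Then $(\mathbb E_\nu\, e^g)^n=1+o(1)$ and $D\le d^\ell$. So with probability $1-o(1)$ we have $\sum_i\mathbf 1(N_i\ge s)\preceq2(\ell+1)/\epsilon$, and hence
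$$0\preceq\mathcal S\preceq\frac{4K^2(\ell+1)}{\epsilon\ell^2}\le\frac\beta2$$
for large $C$. This proves (S1). For the rest of the proof, implicit constants may depend on $\ell$.

For (S3), condition on $a_i$ and fix $t$. The $i$-th term of (6.1) commutes with $N_i$. The remaining terms
$$\mathbf 1(N_i\ge t)\,\omega_j\,q_s(N_j)\,\mathbf 1(N_i<t),\qquad j\ne i,$$
are independent. By (2.2) and (2.3), they are centered and have variance $\lesssim d^{-s}$.

Each has norm $\lesssim|\langle a_i,a_j\rangle|+d^{-1/2}$. To see this, replace $a_j$ by its projection onto $a_i^\perp$. This changes $P_{a_j}^{\otimes s}$ by $\lesssim|\langle a_i,a_j\rangle|$. The new operator preserves the number of slots along $a_i$, so Lemma 2.2(4) gives the bound.

Truncate at $|\langle a_i,a_j\rangle|\le(\log d)/\sqrt d$. The truncation has probability $d^{-\omega(1)}$ of mattering, and it changes the means by $d^{-\omega(1)}$. Lemma B.1 and a union bound over $i$ and $t$ then bound all these sums by $d^{-\epsilon/2+o(1)}=o(\gamma)$. Adding $\mathcal E$ and the perturbation proves (S3).

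For the lower bound in (S4), every $q_s(N_j)$ is positive semidefinite, so
$$\langle Z_i,HZ_i\rangle\ge\omega_iq_s(\ell)-o(\gamma)-\gamma/1000\ge1-\gamma/10 .$$

For the upper bound, let $b_i$ be the projection of $a_i^{\otimes s}$ onto the traceless tensors, and let $z_i=b_i/\|b_i\|$. Elements of $V$ are traceless in their first $s$ slots, so $\|\sum_iq_s(N_i)\|\le\|\sum_iz_iz_i^\top\|$.

As a polynomial, $b_i=\sum_jc_j'\langle a_i,x\rangle^{s-2j}\|x\|^{2j}$ with $c_0'=1$ and $|c_j'|\lesssim d^{-j}$. Its value at $a_{i'}$ is $\langle b_i,b_{i'}\rangle$. Hence $|\langle z_i,z_{i'}\rangle|\lesssim(|\langle a_i,a_{i'}\rangle|+d^{-1/2})^s$. By irreducibility, $\mathbb E\,z_iz_i^\top$ is a scalar. Lemma B.3 and Markov's inequality now give
$$\Big\|\sum_iz_iz_i^\top\Big\|\le1+d^{-\epsilon/2+o(1)}=1+o(\gamma)$$
with probability $1-o(1)$. This proves (S4). ∎

## 7 Conclusion

We showed that random tensor decomposition of every order has a landscape with no spurious local maxima, for ranks up to within logarithmic factors of the identifiability limit. As the rank grows, the number of local search iterations stays polynomial, and only the number of variables increases.

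Several questions remain. We have not shown that the local maximum near each component is unique up to sign. It would also be interesting to remove the factor $\log^2d$, and to treat component distributions that are not rotationally invariant.

## Appendix A. Proof of Lemma 2.2

Up to the factor $\ell!$, the tensor inner product is the Fischer inner product on polynomials, in which multiplication by $x_\alpha$ is adjoint to $\partial_\alpha$. Say that a polynomial has *type* $e$ if it is a sum of terms $\varphi(x_1,\|x'\|^2)\,p(x')$ with $p$ harmonic of degree $e$. Different types are orthogonal.

(1) Let $D_j=\frac{(2j+d-2)(j+d-3)!}{j!\,(d-2)!}$ be the dimension of the harmonics of degree $j$. Applying the decomposition (2.1) in degrees $\ell$ and $\ell-t$ gives $\sum_{m\ge t}\dim V_m(a)=D_{\ell-t}$. For $j\le\ell$ we have $D_{j-1}/D_j\le j/(j+d-3)\le\ell/d$.

(2) The lift is the compression of a linear combination of operators $x_{\alpha_1}\cdots x_{\alpha_r}\partial_{\alpha_1'}\cdots\partial_{\alpha_r'}$. If $p$ is harmonic of degree $e$ on $a^\perp$, then a coordinate of $x'$ times $p$ equals $p_++\|x'\|^2p_-$, with $p_\pm$ harmonic of degree $e\pm1$. A partial derivative of $p$ is harmonic of degree $e-1$. So each of the $2r$ factors changes the type by at most one.

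(3) and (4). Let $\pi_j$ be the fraction of the squared norm of (2.1) carried by its $j$-th term. We have $\Delta(\|x'\|^{2j}p)=\vartheta_j\|x'\|^{2j-2}p$, where $\vartheta_j=2j\,(2j+2(\ell-m)+d-3)$. Harmonicity gives
$$c_{j+1}\vartheta_{j+1}=-c_j(m-2j)(m-2j-1).$$
By adjointness, multiplying $\|x'\|^{2j}p$ by $\|x'\|^2$ multiplies its squared Fischer norm by $\vartheta_{j+1}$. The squared Fischer norm of $x_1^e$ is $e!$. Hence
$$\pi_{j+1}=\frac{(m-2j)(m-2j-1)}{\vartheta_{j+1}}\,\pi_j\le\frac{\ell^2}{(j+1)d}\,\pi_j .$$
Summing gives $\sum_jj\pi_j\le\ell^2/d$. In particular $1-\pi_0\le\ell^2/d$, which is (4).

On symmetric tensors of degree $e$ in $x_1$, the symmetrization of $P_a^{\otimes r}\otimes\mathrm{Id}$ acts as the scalar $(e)_r/(\ell)_r$. It therefore preserves types, and its compression acts on $V_m(a)$ as
$$q_r(m)=\sum_j\pi_j\,\frac{(m-2j)_r}{(\ell)_r}.$$
The function $e\mapsto(e)_r/(\ell)_r$ is nondecreasing on $\{0,\dots,\ell\}$, with increments at most $r/\ell$. This proves (3). ∎

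## Appendix B. Toolbox

In the first two lemmas, $\Xi_1,\dots,\Xi_n$ are independent centered real $N\times N$ matrices with variance
$$v=\max\Big\{\Big\|\sum_i\mathbb E\,\Xi_i\Xi_i^\top\Big\|,\ \Big\|\sum_i\mathbb E\,\Xi_i^\top\Xi_i\Big\|\Big\}.$$

**Lemma B.1** (matrix Bernstein, [Tro12, Theorem 1.6]). *If $\|\Xi_i\|\le b$ for all $i$, then with probability at least $1-\delta$,*
$$\Big\|\sum_i\Xi_i\Big\|=O\Big(\sqrt{v\log(2N/\delta)}+b\log(2N/\delta)\Big).$$

**Lemma B.2** ([Tro16, Theorem I]).
$$\Big(\mathbb E\Big\|\sum_i\Xi_i\Big\|^2\Big)^{1/2}=O\Big(\sqrt{v\log(2N)}+\log(2N)\,\big(\mathbb E\max_i\|\Xi_i\|^2\big)^{1/2}\Big).$$

**Lemma B.3** ([Ver12, Theorem 5.62]). *Let $z_1,\dots,z_n\in\mathbb R^N$, with $n\le N$, be independent unit vectors satisfying $\mathbb E\,z_iz_i^\top=\mathrm{Id}/N$. Suppose*
$$\delta^2:=\log(2n)\cdot\mathbb E\max_i\sum_{j\ne i}\langle z_i,z_j\rangle^2\le1 .$$
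*Then the expected spectral distance from their Gram matrix to the identity is $O(\delta)$.*

**Lemma B.4.** *Let $G_1,\dots,G_d$ be symmetric operators, with $\|G\|$ and $R$ defined as in Lemma 6.3. Let $\psi$ be a vector-valued homogeneous polynomial of degree $j$. For uniform $a$,*
$$\mathbb E\|R(a)\psi(a)\|^2\le\frac{4(j+1)\|G\|^2}{d}\,\mathbb E\|\psi(a)\|^2 .$$

*Proof.* Work in $L^2$ of the standard Gaussian measure. There, multiplication by $x_\alpha$ equals $\partial_\alpha+\partial_\alpha^*$. So multiplication by $R(x)$ equals $\mathcal D+\mathcal D^*$, where $\mathcal D=\sum_\alpha G_\alpha\partial_\alpha$.

For a polynomial $\phi$ of degree at most $j+1$, the Cauchy–Schwarz inequality and the Hermite expansion give
$$\|\mathcal D\phi\|_{L^2}^2\le\|G\|^2\sum_\alpha\|\partial_\alpha\phi\|_{L^2}^2\le(j+1)\|G\|^2\|\phi\|_{L^2}^2 .$$
By duality, $\mathcal D^*$ obeys the same bound on polynomials of degree at most $j$. Hence $\|R\psi\|_{L^2}^2\le4(j+1)\|G\|^2\|\psi\|_{L^2}^2$. To pass to the sphere, use homogeneity and $\mathbb E\|x\|^{2j+2}=(d+2j)\,\mathbb E\|x\|^{2j}$. ∎
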